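# A Quadratic Sample Size Gap between WBIC and the Bayes Free Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a singular statistical model, the Schwarz BIC does not give the asymptotic form of the Bayes free energy. The widely applicable Bayesian information criterion (WBIC) does, with error $O_p(\sqrt{\log n})$ at each fixed true distribution. This does not tell us how many samples are needed before WBIC and the free energy select the same model.

We answer that question for normal, Poisson, and binomial mixtures whose true distribution has two components at a small distance $\delta$. The free energy and BIC find the number of components from $\delta^{-4+o(1)}$ samples, whereas the threshold for WBIC is $\delta^{-8+o(1)}$. Between these sizes, WBIC first selects exactly four components with probability tending to one, and then selects the largest candidate with probability tending to one half. No nonrandom temperature schedule with $n\beta_n\to\infty$ brings the exponent 8 below $34/5$. We also prove that the worst-case error of WBIC has the exact order $(\log n)^2$, which exceeds that of BIC.

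**Keywords.** Bayes marginal likelihood, WBIC, finite mixture, lower bound

## 1 Introduction

A statistical model is singular when its parameter is not identifiable or its Fisher information degenerates. Finite mixtures are the standard example, and choosing their number of components is a standard problem of singular model selection.

Let $X_1,\dots,X_n$ be independent samples from a true distribution $q$. For a model $p(x|w)$ with a prior $\varphi(w)$, put $L_n(w)=-n^{-1}\sum_i\log p(X_i|w)$. The Bayes free energy and the tempered mean loss are

$$
\mathcal F=-\log\int e^{-nL_n(w)}\varphi(w)dw,\qquad
\mathcal W(\beta)=\frac{\int nL_n(w)\,e^{-n\beta L_n(w)}\varphi(w)dw}{\int e^{-n\beta L_n(w)}\varphi(w)dw}. \tag{1}
$$

Watanabe (2013) defined $\mathrm{WBIC}=\mathcal W(1/\log n)$ and proved, under his fundamental conditions, that $\mathrm{WBIC}=\mathcal F+O_p(\sqrt{\log n})$. Both quantities contain the penalty $\lambda\log n$, where $\lambda$ is the real log canonical threshold (RLCT). Hence WBIC selects the true order of a mixture when $q$ is fixed and $n\to\infty$.

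The accuracy of WBIC has been studied since. Friel et al. (2017) found numerically that it can overestimate the marginal likelihood. Imai (2019a) identified a bias of constant order, and Imai (2019b) proposed a related estimator of the RLCT. Drton and Plummer (2017) constructed an alternative criterion from theoretical RLCTs. The asymptotic results of these papers concern a fixed true distribution.

For mixtures, the consistency of penalized likelihood and of Bayes order selection is known (Keribin, 2000; Chambaz and Rousseau, 2008). The effect of merging components is also understood. If two normal components are at distance $\delta$, then order selection needs at least of order $\delta^{-4}$ samples (Gassiat and Naulet, 2026), and all parameters can be estimated with vanishing relative error once $n\gg\delta^{-6}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). We know of no corresponding sample size for WBIC.

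This paper determines it. We let $\delta$ decrease with $n$, so our results do not contradict Watanabe's theorem. They measure how large $n$ must be for that theorem to take effect.

Firstly, Theorem 1 shows that $\mathcal F$ and BIC succeed once $n\delta^4\ge C_0\log n$. Secondly, Theorem 2 finds the model selected by WBIC, as shown in Table 1. WBIC needs the square of the sample size needed by the quantity it approximates, and it still fails after every parameter has become estimable. Thirdly, Theorem 3 shows that a polynomial gap remains at other temperatures. Lastly, Theorem 4 shows that the error bound $\sqrt{\log n}$ must be replaced by $(\log n)^2$ when the true distribution may vary.

| Sample size, $n=\delta^{-\gamma}$ | $\gamma<4$ | $4<\gamma\le5$ | $5<\gamma<8$ | $\gamma>8$ |
|---|---|---|---|---|
| Order selected by WBIC | 1 | **4** | **2 or $H$**, each with probability $1/2$ | 2 |

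*Table 1: Limiting choice among the orders $1,\dots,H$. The true order is 2. The free energy and BIC select it for every $\gamma>4$.*

Section 2 fixes notation, and Section 3 expresses the likelihood and the prior through moments. The results are stated in Section 4 and proved in Section 5. Sections 6 and 7 contain the discussion and the conclusion.

## 2 Statistical Models and Notations

Let $f(x|\mu)$, $|\mu|\le B$, be one of the families in Table 2. For the last two we require $B<1$. We write $f_0(x)=f(x|0)$ and $\psi(x,\mu)=f(x|\mu)/f_0(x)$. Integrals over $x$ are sums in the discrete cases.

| Component | $\psi(x,\mu)$ | $\int\psi(x,\mu)\psi(x,\mu')f_0(x)dx$ |
|---|---|---|
| Normal, mean $\mu$, variance 1 | $e^{\mu x-\mu^2/2}$ | $e^{\mu\mu'}$ |
| Poisson, mean $1+\mu$ | $(1+\mu)^xe^{-\mu}$ | $e^{\mu\mu'}$ |
| Binomial, $J\ge4$ trials, probability $(1+\mu)/2$ | $(1+\mu)^x(1-\mu)^{J-x}$ | $(1+\mu\mu')^J$ |

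*Table 2: Component families.*

The last column shows that

$$
\psi(x,\mu)=1+\sum_{j\ge1}\psi_j(x)\mu^j,\qquad \int\psi_jf_0\,dx=0,\qquad \int\psi_i\psi_jf_0\,dx=c_j^2\,1\{i=j\},
$$

with $c_j>0$. In the binomial case, all sums over $j$ stop at $J$.

The model of order $k$ is

$$
p(x|w)=\sum_{i=1}^ka_if(x|\mu_i),\qquad w=(a,\mu)\in W_k=\mathcal A_k\times[-B,B]^k,
$$

where $\mathcal A_k$ is the probability simplex. The prior is uniform on $W_k$. The candidates are $k=1,\dots,H$, for a fixed $H\ge4$. For a fixed true distribution given by an interior parameter, the binomial model satisfies all the fundamental conditions of Watanabe (2013).

A subscript $k$ refers to the model of order $k$. Thus $\mathrm{BIC}_k=nL_n(\hat w)+(k-\frac12)\log n$, where $\hat w$ minimizes $L_n$ on $W_k$. We denote a minimizer of $k\mapsto\mathcal W_k(\beta)$ by $\hat k(\beta)$.

The true distribution is $q=\int f(\cdot|\mu)G_0(d\mu)$. Here $G_0$ depends on $n$ and has two atoms in $[-B,B]$, mean zero, and variance $\delta^2\to0$. The main case is

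$$
q_\delta(x)=A_1f(x|\delta\zeta_1)+A_2f(x|\delta\zeta_2), \tag{2}
$$

where the weights $A_1,A_2>0$ and the points $\zeta_1<\zeta_2$ are fixed, with $\sum A_i\zeta_i=0$ and $\sum A_i\zeta_i^2=1$.

For $0<\beta\le1$, put

$$
N=n\beta,\qquad \ell=\log n,\qquad S_n=-\frac1n\sum_i\log q(X_i),\qquad E(w)=N\{L_n(w)-S_n\}.
$$

Let $\langle\cdot\rangle_k$ be the average over $W_k$ with weight $e^{-E}$. Then

$$
\mathcal W_k(\beta)=nS_n+\langle E\rangle_k/\beta, \tag{3}
$$

so $\hat k(\beta)$ minimizes $\langle E\rangle_k$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Moment Representation of Mixture Models

This section states two lemmas, which are proved in Section 5. The first describes the likelihood. Let $G$ be the mixing distribution of $w$, let $m_j=\sum_ia_i\mu_i^j$, and let $\Delta_j=m_j-m_j(G_0)$. Define

$$
\rho^2=\sum_jc_j^2\Delta_j^2,\quad y_j=\sqrt N c_j\Delta_j,\quad
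Z_j=\frac1{c_j\sqrt n}\sum_{i=1}^n\frac{f_0\psi_j}{q}(X_i),\quad z_j=\sqrt\beta Z_j .
$$

Thus $|y|^2=\sum_jy_j^2=N\rho^2$, and $\rho$ is bounded.

**Lemma 1.**

(1) $|\Delta_j|\le C^j\max_{i\le4}|\Delta_i|$ for every $j$.

(2) For each fixed $R$, $\sum_jR^jc_j(1+|Z_j|)=O_p(1)$. Moreover, $Z_4$ converges in law to the standard normal distribution.

(3) Uniformly in $w$ and $\beta$,

$$
E=\sum_j\Bigl(\frac{y_j^2}2-z_jy_j\Bigr)+O_p(1)\,|y|^2(\delta^2+n^{-1/2}+\rho), \tag{4}
$$

$$
E\ge c|y|^2-O_p(1). \tag{5}
$$

On $W_1$ we have $\rho^2\ge c_1^2\mu^2+c_2^2(\mu^2-\delta^2)^2\ge c\delta^4$. Therefore

$$
\min_{W_1}E\ge cN\delta^4-O_p(1). \tag{6}
$$

The second lemma describes the prior. Let $k\ge2$, and let $\mathrm{vol}$ be the Lebesgue measure $da\,d\mu$ on $\mathcal A_k\times\mathbb R^k$. Write $\mu_i=\theta+\sqrt v\,\xi_i$, where $\theta$ and $v$ are the mean and variance of $G$. We call $(a,\xi)$ the shape of $G$ and put

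$$
s=\sum_ia_i\xi_i^3,\qquad t=3+\sum_ia_i\xi_i^4,\qquad \xi_*=\max_i|\xi_i|.
$$

The values of $s$ and $t$ for the true shape in (2) are denoted by $s_0$ and $t_0$.

**Lemma 2.** There is a probability distribution $\nu_k$ on shapes such that

$$
da\,d\mu=C_k\,v^{(k-3)/2}\,d\theta\,dv\,d\nu_k. \tag{7}
$$

It has the following properties.

(1) Each $\xi_i$ is standard Cauchy. The skewness $s$ has the density $2/\{\pi(s^2+4)\}$ for every $k$.

(2) $\nu_k[t\mid s]=\frac k2(s^2+4)$.

(3) For $0<\eta\le1/2$,

$$
\nu_k[t\min(1,\eta t)\mid s]\le C(s^2+4)\{\eta(s^2+4)\log(1/\eta)+\sqrt\eta\}, \tag{8}
$$

$$
\nu_k[t\min(1,\eta\xi_*)\mid s]\le C(s^2+4)\sqrt{\eta(1+|s|)}, \tag{9}
$$

$$
\nu_k(\eta\xi_*>1\mid s)\le C(s^2+4)\,\eta^2\log(1/\eta). \tag{10}
$$

**Remark.** In the distribution of the first three moments, the order $k$ appears only through a power of $v$. In the conditional mean of the fourth moment, it appears linearly. These two facts produce the two middle columns of Table 1.

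## 4 Main Results

The first theorem is the benchmark with which WBIC is compared.

**Theorem 1 (Free Energy and BIC).** There is a constant $C_0$ such that, if $q=q_\delta$, $\delta\to0$, and $n\delta^4\ge C_0\log n$, then both $\mathcal F_k$ and $\mathrm{BIC}_k$ are minimized at $k=2$ with probability tending to one. Moreover,

$$
\mathcal F_k-\mathcal F_2\ge(k-2)\log(1/\delta)-O_p(1)\qquad(k\ge3).
$$

**Theorem 2 (Main Theorem).** Let $q=q_\delta$ with $\delta=n^{-\alpha}$, and let $\hat k$ minimize $\mathrm{WBIC}_k$.

(1) If $\alpha\ge1/4$, then $\mathbb P(\hat k=1)\to1$.

(2) If $1/5\le\alpha<1/4$, then $\mathbb P(\hat k=4)\to1$.

(3) If $1/8<\alpha<1/5$, then $\mathbb P(\hat k=2)\to1/2$ and $\mathbb P(\hat k=H)\to1/2$.

(4) If $0<\alpha<1/8$, then $\mathbb P(\hat k=2)\to1$.

Two corollaries follow from the proof. In cases (2) and (3), the free energy charges at least $\alpha\log n-O_p(1)$ for each redundant component. The first corollary shows that WBIC asymptotically charges nothing.

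**Corollary 1.** Let $q=q_\delta$ with $\delta=n^{-\alpha}$ and $1/8<\alpha<1/4$, and let $2\le k\le H$. There is $c>0$ such that, for every sequence $\beta=n^{-o(1)}\le1$,

$$
\mathcal W_k(\beta)-\mathcal W_2(\beta)=O_p(n^{-c}).
$$

Moreover, let $\beta_1,\beta_2$ be distinct positive constant multiples of $1/\log n$. Watanabe's RLCT estimator $\{\mathcal W_k(\beta_1)-\mathcal W_k(\beta_2)\}/(1/\beta_1-1/\beta_2)$ converges in probability to $1$ if $\alpha>1/6$, and to $3/2$ if $\alpha<1/6$, whatever $k$ is.

The second corollary shows that the preference for four components can be of leading order.

**Corollary 2.** Let $q=q_\delta$ with $n\delta^4=C_1\log n$, where $C_1$ is a sufficiently large constant. There is $c>0$ such that, with probability tending to one,

$$
\min_{k\ne4}\mathrm{WBIC}_k\ge\mathrm{WBIC}_4+c\log n .
$$

At the same time, $\mathcal F_4-\mathcal F_2\ge(\frac12-o_p(1))\log n$.

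Changing the temperature does not close the gap.

**Theorem 3 (Other Temperatures).** Let $\beta_n\in(0,1]$ be any nonrandom sequence with $n\beta_n\to\infty$. For all $\alpha\in(5/34,1/4)$, with at most one exception, the true distribution $q_\delta$ with $\delta=n^{-\alpha}$ gives

$$
\liminf_{n\to\infty}\mathbb P(\hat k(\beta_n)=2)\le\frac12 .
$$

The last theorem determines the order of the worst-case approximation error.

**Theorem 4 (Worst-Case Error).** Let $2\le k\le H$. For every sequence of true distributions in Section 2, not only those of the form (2),

$$
\mathrm{BIC}_k-\mathcal F_k=O_p(\log n),\qquad \mathrm{WBIC}_k-\mathcal F_k=O_p((\log n)^2).
$$

For every $0<\kappa<1/4$, there is such a sequence for which

$$
\mathrm{WBIC}_k-\mathcal F_k=(\kappa+o_p(1))(\log n)^2 .
$$

## 5 Proofs of Main Results

### 5.1 Proof of Lemma 1

Part (1) is a moment comparison by polynomial interpolation, a method used by Wu and Yang (2020). Let $P_0$ be the monic quadratic vanishing at the atoms of $G_0$, and divide $\mu^j$ by $P_0^2$. By Newton's interpolation formula, the remainder is a cubic with coefficients bounded by $C^j$, and the quotient is bounded by $C^j$ on $[-B,B]$. Since

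$$
\int P_0^2\,dG=\int P_0^2\,d(G-G_0)\le C\max_{i\le4}|\Delta_i|,
$$

part (1) follows. In particular, $|\Delta_j|\le C^j\rho$.

Fix a large $R$ and put

$$
\Psi(x)=\sup_{\mu\in\mathbb C,\,|\mu|\le R}|\psi(x,\mu)|+\sup_{\mu\in[-B,B]}\psi(x,\mu)^{-1}.
$$

By Table 2, all moments of $\Psi$ under $f_0$ are finite. Since $q\le\Psi f_0$, its moments under $q$ are bounded in $n$. Cauchy's estimate gives $|\psi_j|\le\Psi R^{-j}$. Also $m_1(G_0)=0$ and $|m_j(G_0)|\le B^{j-2}\delta^2$ for $j\ge2$. Hence, with

$$
g=\frac{p(\cdot|w)}q-1=\frac{f_0}q\sum_j\Delta_j\psi_j,
$$

we have

$$
f_0/q\le\Psi,\qquad |f_0/q-1|\le C\delta^2\Psi^2,\qquad |g|\le C\rho\Psi^2,\qquad (1+g)^{-1}\le\Psi^2 .
$$

Each $Z_j$ has mean zero, and $c_j+\mathbb E|c_jZ_j|\le CR^{-j}$. As $R$ is arbitrary, the first claim of (2) follows. The variance of $Z_4$ is $1+O(\delta^2)$, so Lyapunov's theorem gives the second.

By definition, $\sum_ig(X_i)=\sqrt n\sum_jc_j\Delta_jZ_j$. By orthogonality, $\mathbb Eg^2=\rho^2(1+O(\delta^2))$. The difference $n^{-1}\sum_ig(X_i)^2-\mathbb Eg^2$ equals $\sum_{j,l}\Delta_j\Delta_lD_{jl}$, where $D_{jl}$ does not depend on $w$ and $\mathbb E|D_{jl}|\le Cn^{-1/2}R^{-j-l}$. Thus, uniformly in $w$,

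$$
\frac1n\sum_ig(X_i)^2=\rho^2\{1+O_p(\delta^2+n^{-1/2})\}.
$$

Now $E=-\beta\sum_i\log(1+g(X_i))$, and

$$
|\log(1+g)-g+g^2/2|\le|g|^3\max(1,(1+g)^{-1})\le C\rho^3\Psi^8 .
$$

This proves (4).

For (5), choose a constant $L$ so large that $n^{-1}\sum_ig(X_i)^21\{\Psi(X_i)>L\}\le\rho^2/4$ for all $w$, with probability tending to one. We use $g-\log(1+g)\ge\min(g^2,1)/4$. On $\{\Psi\le L\}$, $g$ is bounded, so this is at least $cg^2$. Therefore

$$
E/\beta\ge cn\rho^2-O_p(1)\sqrt n\,\rho,
$$

which implies (5). (Q.E.D.)

**Convention.** From now on we work on an event on which the $O_p(1)$ quantities of Lemma 1 are bounded and $|Z_4|$ is bounded away from zero. For large $n$, its probability can be made arbitrarily close to one. Constants may depend on this choice, except for $c$ in (5) and (6). On this event,

$$
c|y|^2-C\le E\le C(1+|y|^2).
$$

In particular, the set $\{|y|\ge\ell/2\}$ contributes only $O(e^{-c\ell^2})$ to the integrals of $e^{-E}$ and $Ee^{-E}$. This is smaller than every power of $n$.

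### 5.2 Proof of Lemma 2

Put $u_i=\sqrt{a_i}$ and $u_i'=\sqrt{a_i}\,\xi_i$. The vectors $u,u'$ are orthonormal, and $(\sqrt{a_i}\mu_i)_i=\theta u+\sqrt v\,u'$. For fixed $a$, polar coordinates in $u^\perp$ give

$$
d\mu=C\prod_ia_i^{-1/2}\;v^{(k-3)/2}\,d\theta\,dv\,du',
$$

where $du'$ is uniform on the unit sphere of $u^\perp$. Up to a constant, $\prod a_i^{-1/2}da$ is the law of the squared coordinates of a uniform unit vector. Hence (7) holds, where $\nu_k$ is the law of

$$
a_i=u_i^2,\qquad \xi_i=u_i'/u_i
$$

for a uniformly random orthonormal pair $(u,u')$ in $\mathbb R^k$.

The law of this pair is invariant under rotations within its own plane. We may therefore write

$$
(u_i,u_i')=r_i\bigl(\cos(\vartheta+\gamma_i),\,\sin(\vartheta+\gamma_i)\bigr),
$$

where $\vartheta$ is a uniform angle independent of $(r_i,\gamma_i)_i$. Then $\xi_i=\tan(\vartheta+\gamma_i)$ is standard Cauchy. Since $r_i^2=a_i(1+\xi_i^2)$,

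$$
\sum_ir_i^2=2,\qquad s=\sum_ir_i^2\tan(\vartheta+\gamma_i),\qquad t=\sum_ir_i^2(1+\xi_i^2)=\frac{ds}{d\vartheta}. \tag{11}
$$

A theorem of Pitman and Williams (1967), in the form of Lemma 3.1 of Pillai and Meng (2016), states that any convex combination of the variables $\tan(\vartheta+\gamma_i)$, with fixed $\gamma_i$ and uniform $\vartheta$, is standard Cauchy. This proves (1). The device of conditioning on everything except a common angle is taken from Pillai and Meng.

Put

$$
r_*=\min_ir_i,\qquad \omega=\min_{i\ne j}|u_iu_j'-u_ju_i'|.
$$

Neither depends on $\vartheta$, and $0<\omega\le r_*\le1$ almost surely. As a function of $\vartheta$, $s$ has period $\pi$ and $k$ distinct poles in each period. It increases from $-\infty$ to $\infty$ between consecutive poles. Let $I\ge0$ be a function of $(r_*,\omega)$ and let $g\ge0$ be measurable. Substituting $ds=t\,d\vartheta$ gives

$$
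\nu_k[t\,I\,g(s)]=\frac k\pi\,\nu_k[I]\int g(s)\,ds .
$$

Dividing by the density of $s$, we obtain

$$
\nu_k[t\,I\mid s]=\frac k2(s^2+4)\,\nu_k[I]. \tag{12}
$$

The case $I=1$ is (2).

For (3), we first show that

$$
t\le C\bigl(s^2/r_*^2+\omega^{-2}\bigr). \tag{13}
$$

Let $i$ maximize $r_i|\xi_i|$, and call the maximum $K$, so that $t\le2+kK^2$. By (11), either $r_iK\le k|s|$, or $r_iK\le kr_j^2|\xi_j|$ for some $j\ne i$. In the second case, $|u_i|\le r_i^2/K$ and $|u_j|\le kr_j^3/(r_iK)$. Since all radii are at most one,

$$
\omega\le|u_i|r_j+|u_j|r_i\le(k+1)/K .
$$

Both cases give (13).

Next, $\nu_k(r_*^2<x)\le Cx$, because $r_i^2$ has the law $\mathrm{Beta}(1,(k-2)/2)$ for $k\ge3$ and equals one for $k=2$. We also have $\nu_k(\omega<x)\le Cx$. Indeed, a $k\times2$ standard Gaussian matrix is the product of $(u,u')$ and an independent triangular matrix, whose determinant is at most one with positive probability. Each $2\times2$ minor of the Gaussian matrix has the bounded density $e^{-|x|}/2$, and the bound follows. Integrating these two tail bounds gives

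$$
\nu_k[\min(1,x/r_*^2)]\le Cx\log(2+1/x),\qquad \nu_k[\min(1,x/\omega^2)]\le C\sqrt x .
$$

Now (8) follows from (12) and (13). Inequality (9) follows in the same way from $\xi_*\le\sqrt t/r_*\le C(1+|s|)\omega^{-2}$. Inequality (10) follows from $1\{\eta\xi_*>1\}\le t\min(1,\eta^2/r_*^2)$. (Q.E.D.)

### 5.3 Proof of Theorem 1

Take $\beta=1$, so that $\mathcal F_k=nS_n-\log\int_{W_k}e^{-E}d\mathrm{vol}+O(1)$. Put

$$
U=n^{-1}\delta^{-1}\min(1,n^{-1/2}\delta^{-3})\ge n^{-3/2}.
$$

Let $k\ge2$ and $R\ge1$. On $\{|y|\le R\}$, each of $|\theta|$, $|v-\delta^2|$, and $|v^{3/2}s-\delta^3s_0|$ is at most $r=CR/\sqrt n$. By Lemma 2, the volume of this set is at most

$$
Cr^2\delta^{k-3}\min(1,r/\delta^3)\quad\text{if }r\le\delta^2/2,\qquad Cr^{(k+1)/2}\quad\text{if }r>\delta^2/2 .
$$

Since $r\le CR\delta^2$, both bounds are at most $CR^{k+3}\delta^{k-2}U$. Summing over integers $R$ and using (5) gives

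$$
\int_{W_k}e^{-E}d\mathrm{vol}\le C\delta^{k-2}U .
$$

For $k=2$, consider the set where $|\theta|\le n^{-1/2}$, $|v-\delta^2|\le n^{-1/2}$, and $|s-s_0|\le\min(1,n^{-1/2}\delta^{-3})$. It lies in $W_2$ and has volume at least $cU$. The fourth central moment of a two-point distribution is $v^2(s^2+1)$, so $\max_{i\le4}|\Delta_i|\le C/\sqrt n$ on this set. By Lemma 1, $E\le C$ there. Hence $\int_{W_2}e^{-E}d\mathrm{vol}\ge cU$.

This proves the inequality of the theorem, and also $\mathcal F_2\le nS_n+\frac32\ell+C$. By (5), $nL_n(\hat w)=nS_n+O(1)$ for $k\ge2$. Finally, (6) excludes $k=1$ for both criteria when $C_0$ is large. (Q.E.D.)

### 5.4 First Preparation for Proof of Theorem 2

In the three preparations, $q=q_\delta$. The sizes of the second, third, and fourth true moments, relative to the width of the tempered posterior, are measured by

$$
h=c_2\sqrt N\delta^2,\qquad \tau=c_3\sqrt N\delta^3,\qquad \epsilon=\sqrt N\delta^4 .
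$$

We begin with bounded $h$. Define $\Phi_1(h)=h^2/2$ and

$$
\Phi_k(h)=\frac{\int_0^\infty\frac12(x-h)^2\,x^{(k-3)/2}e^{-(x-h)^2/2}dx}{\int_0^\infty x^{(k-3)/2}e^{-(x-h)^2/2}dx}\qquad(k\ge2).
$$

**Lemma 3.** If $\beta\to0$, $N\to\infty$, and $h\to h_0\in[0,\infty)$, then $\langle E\rangle_k\to\frac12+\Phi_k(h_0)$. For $h_0=0$, the limit is $(k+1)/4$.

*Proof.* For $k\ge2$, use the coordinates $y_1$, $x=c_2\sqrt Nv$, and the shape. By (7), the measure is proportional to $x^{(k-3)/2}dy_1\,dx\,d\nu_k$.

For fixed coordinates, all locations are $O(N^{-1/4})$. Thus the point eventually lies in $W_k$, $y_2\to x-h_0$, and $\sum_{j\ge3}y_j^2\to0$. By (4), $E\to\{y_1^2+(x-h_0)^2\}/2$.

Since $0\le x\le y_2+h$, (5) gives $E\ge c(y_1^2+x^2)-C$, so dominated convergence applies. For $k=1$, the same argument holds with $x=0$. The value at $h_0=0$ is a gamma integral. (Q.E.D.)

### 5.5 Second Preparation for Proof of Theorem 2

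Here $h\to\infty$ and $\epsilon\to0$. Put

$$
\Lambda=\max\bigl(1,\,1/(\sqrt N\delta^3)\bigr),\qquad \sigma=\epsilon\Lambda=\max(\epsilon,\delta).
$$

**Lemma 4.** Let $\delta=n^{-\alpha}$ and $N=n^{b+o(1)}$, with $\alpha>1/8$ and $4\alpha<b\le1$. Assume that

$$
b>2-8\alpha\quad\text{or}\quad b<28\alpha/5. \tag{14}
$$

Then $\langle E\rangle_1\to\infty$, and $\langle E\rangle_k=O(1)$ for $k\ge2$. There is a random variable $\Sigma_n$, the same for all $k\ge2$, such that $c\sigma\le\Sigma_n\le C\sigma$ and

$$
\langle E\rangle_k-\langle E\rangle_2=\frac{(k-2)(k-6)}{8h^2}-(k-2)\sqrt\beta\,Z_4\Sigma_n+o\bigl(h^{-2}+\sqrt\beta\sigma\bigr). \tag{15}
$$

If also $\beta\to0$, then for $k\ge2$ the limit of $\langle E\rangle_k$ is $1$ when $b<6\alpha$ and $3/2$ when $b>6\alpha$.

*Proof.* The case $k=1$ follows from (6), so let $k\ge2$. Each of $h^{-1}$, $\epsilon$, $\sigma$, and $\delta\Lambda$ is $O(n^{-c})$.

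*Step 1: The first three moments.* Put $V=v/\delta^2$, $\tilde s=V^{3/2}s$, and

$$
Y_1=c_1\sqrt N\theta-z_1,\qquad Y_2=h(V-1)-z_2,\qquad Y_3=\tau(\tilde s-s_0)-z_3 .
$$

Let $E^0=(Y_1^2+Y_2^2+Y_3^2)/2$ and $\Omega=\{\max_j|Y_j|\le\ell\}\subset\mathcal A_k\times\mathbb R^k$. Let $\Pi_k$ be the probability distribution proportional to $1_\Omega e^{-E^0}\mathrm{vol}$. By Lemma 2, the density of $(Y_1,Y_2,\tilde s)$ under $\Pi_k$ is proportional to $1_\Omega e^{-E^0}\phi_k(V,\tilde s)$, where

$$
\phi_k(V,\tilde s)=\frac{V^{k/2}}{\tilde s^2+4V^3},\qquad V=\hat V+\frac{Y_2}h,\qquad \hat V=1+\frac{z_2}h .
$$

We compare $\Pi_k$ with a distribution $\Pi_*$ that does not depend on $k$. Under $\Pi_*$, the three variables are independent, $Y_1$ and $Y_2$ are standard normal, and $\tilde s$ has density proportional to $e^{-Y_3^2/2}/(\tilde s^2+4\hat V^3)$. The normalizing constant of this density has the exact order $\min(1,1/\tau)$. It follows that

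$$
\Pi_*[Y_3^2]=O(1),\qquad c\Lambda\le\Pi_*[\tilde s^2+4\hat V^3]\le C\Lambda. \tag{16}
$$

Restricting $\Pi_*$ to $\Omega$ changes the averages below by less than every power of $n$.

For $V$ near one, the ratios $\partial_V^i\phi_k/\phi_k$, $i\le3$, are bounded uniformly in $\tilde s$. Let $d_i(\tilde s)$ be their values at $\hat V$. On $\Omega$,

$$
\frac{\phi_k(V,\tilde s)}{\phi_k(\hat V,\tilde s)}=1+\frac{d_1Y_2}h+\frac{d_2Y_2^2}{2h^2}+O\Bigl(\frac{|Y_2|^3}{h^3}\Bigr). \tag{17}
$$

The linear term is odd in $Y_2$. Hence

$$
\Pi_k[E^0]=\Pi_*[E^0]+\frac{\Pi_*[d_2]+\mathrm{Cov}_{\Pi_*}(Y_3^2/2,\,d_2)}{2h^2}+O(h^{-3}). \tag{18}
$$

The middle term is always $O(h^{-2})$.

Suppose that $\tau\to0$. Dominated convergence gives $\Pi_*|Y_3^2-z_3^2|\to0$, so the covariance tends to zero. Since $\int\phi_k\,d\tilde s=\frac\pi2V^{(k-3)/2}$, it also gives $\Pi_*[d_2]\to(k-3)(k-5)/4$. Therefore

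$$
\Pi_k[E^0]-\Pi_2[E^0]=\frac{(k-2)(k-6)}{8h^2}+o(h^{-2})\qquad(\tau\to0). \tag{19}
$$

*Step 2: The fourth moment.* Put $T=c_4\epsilon V^2t$. The weight defining $\Pi_k$ depends only on $(\theta,v,s)$, so the conditional formulas of Lemma 2 hold under $\Pi_k$. In particular,

$$
\Pi_k[T\mid\theta,v,s]=kQ\,\{1+O(\ell/h)\},\qquad Q=\frac{c_4\epsilon}2(\tilde s^2+4\hat V^3).
$$

Weighting $\Pi_*$ by $Q$ cancels the denominator of its density and makes $Y_3$ standard normal. Thus $\mathrm{Cov}_{\Pi_*}(Q,E^0)=\frac12\Pi_*[Q]\,(1-\Pi_*[Y_3^2])$. Together with (17), this gives

$$
\Pi_k[T]-\mathrm{Cov}_{\Pi_k}(T,E^0)=k\Sigma_n+O(\sigma\ell^3/h),\qquad \Sigma_n=\frac12\Pi_*[Q]\,(1+\Pi_*[Y_3^2]). \tag{20}
$$

By (16), both $\Sigma_n$ and $\Pi_k[T]$ have the exact order $\sigma$.

*Step 3: Comparison with the likelihood.* Put $M=\sqrt v\,\xi_*=\max_i|\mu_i-\theta|$. On $\Omega\cap W_k$, we have $|\theta|\le C\ell/\sqrt N\le\delta^2$ and $v\le2\delta^2$. By the binomial formula, the raw and central moments of order $j\ge2$ differ by at most $C^j|\theta|\delta^2$. Using also $T\ge c\epsilon$ and $M\ge c\delta$, we obtain

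$$
\begin{aligned}
y_j&=Y_j+z_j+O(\ell\delta^2)\qquad(j\le3),\\
y_4&=T-c_4\epsilon t_0+O(\ell\delta^2),\\
|y_j|&\le C^jc_j(TM+\ell\delta^2)\qquad(j\ge5).
\end{aligned} \tag{21}
$$

The same bounds on $\theta$ and $v$ hold on $\{|y|\le\ell/2\}$, so the first line holds there too. Hence that set lies in $\Omega$. Since $\int_\Omega e^{-E^0}d\mathrm{vol}\ge n^{-C}$, we may discard $W_k\setminus\Omega$.

Let $E_*=z_4c_4\epsilon t_0-\frac12\sum_{j\le3}z_j^2$, which depends on neither $w$ nor $k$. Put $D=E-E_*-E^0$. Where $T\le1$, (4) and (21) give

$$
D=-z_4T+O\bigl(T^2+\sqrt\beta\,TM+\ell^3\delta^2\bigr). \tag{22}
$$

Moreover, $D\ge-C$ throughout $\Omega\cap W_k$. For $|y|>\ell^2$, this follows from (5). For $|y|\le\ell^2$, the error in (4) tends to zero, and the terms with $j\ge4$ sum to at least $\frac12(T-1)_+^2-C(T+1)$.

Define

$$
\mathcal R=T\min(1,T)+\sqrt\beta\,T\min(1,M)+1\{M>B/2\}+\ell^3\delta^2 .
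$$

Then, on all of $\Omega$,

$$
1_{W_k}e^{-D}=1+z_4T+O(\mathcal R),\qquad
1_{W_k}(E^0+D)e^{-D}=E^0+z_4T(E^0-1)+O(\ell^2\mathcal R).
$$

Indeed, if $T\le1$ and $M\le B/2$, the point lies in $W_k$ and (22) applies. Otherwise $\mathcal R\ge\max(1,T)$, and $D\ge-C$ suffices.

On $\Omega$ we have $|s|\le C\ell\Lambda$, and (16) gives $\Pi_k[s^2+4]\le C\Lambda$. Apply (8) with $\eta=C\epsilon$, and (9) and (10) with $\eta=C\delta$. Since $\delta\le\sigma$,

$$
\Pi_k[\mathcal R]\le C\ell^3e_n,\qquad e_n=\sigma^2\Lambda+\sigma\sqrt\epsilon+\sqrt\beta\,\sigma\sqrt{\delta\Lambda}.
$$

Taking the ratio of the two integrals and using (20), we obtain

$$
\langle E\rangle_k=E_*+\Pi_k[E^0]-kz_4\Sigma_n+o(\sqrt\beta\sigma)+O(\ell^5e_n). \tag{23}
$$

*Step 4: The remainder.* We check that $e_n\le n^{-c}(h^{-2}+\sqrt\beta\sigma)$. This is clear for the third term of $e_n$.

For the second term, if $b>2-8\alpha$, then

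$$
\frac{\sigma\sqrt\epsilon}{\sqrt\beta\sigma}=n^{(2-8\alpha-b)/4+o(1)}.
$$

If $b<28\alpha/5$, then $\sigma=\delta$ and $h^2\sigma\sqrt\epsilon=c_2^2N^{5/4}\delta^7$. In either case the exponent of $n$ is negative.

For the first term, suppose that $b<6\alpha$. Then $h^2\sigma^2\Lambda=c_2^2\sqrt N\delta^3=O(n^{-c})$. Also $\tau\to0$, so (19) and (23) give (15).

Suppose instead that $b\ge6\alpha$. Then $\Lambda=n^{o(1)}$, and both $\sigma^2\Lambda$ and $h^{-2}$ are at most $n^{1/2-4\alpha+o(1)}\sqrt\beta\sigma$. All terms of order $h^{-2}$ are therefore absorbed in the remainder, and (18) and (23) give (15).

Finally, $\langle E\rangle_k=E_*+\Pi_*[E^0]+o(1)$ is bounded. If $\beta\to0$, then $E_*\to0$. In that case $\Pi_*[Y_3^2]$ tends to $0$ when $\tau\to0$ and to $1$ when $\tau\to\infty$. (Q.E.D.)

### 5.6 Third Preparation for Proof of Theorem 2

The last case is $\epsilon\to\infty$. The limit below equals the RLCT at a fixed two-component distribution, computed for Poisson mixtures by Sato and Watanabe (2019). A direct argument is needed because $q$ moves.

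**Lemma 5.** If $\beta=1/\log n$ and $\delta=n^{-\alpha}$ with $0<\alpha<1/8$, then $\langle E\rangle_k\to(k+4)/4$ for $k\ge2$.

*Proof.* Define

$$
U_n(R)=\delta^{6-k}N^{3/2}\epsilon^{(k-2)/2}\,\mathrm{vol}\{w\in W_k:|y|\le R\}.
$$

We claim that, for some $C'>0$,

$$
U_n(R)\le CR^{(k+4)/2}\quad(1\le R\le\ell),\qquad U_n(R)\to C'R^{(k+4)/2}\quad(R>0). \tag{24}
$$

By (4), $E=|y|^2/2+o(1)$ for bounded $|y|$. Hence (24) and (5) imply that $\langle E\rangle_k$ converges to the mean of $R^2/2$ under the weight $R^{(k+2)/2}e^{-R^2/2}dR$. This mean is $(k+4)/4$.

To prove (24), put $x_i=\mu_i/\delta$. Let $\tilde G$ be the rescaled mixing distribution, and let $\tilde m$ be the vector of its first three moments. On $\{|y|\le\ell\}$, $\tilde m$ is within $O(\ell\delta/\epsilon)$ of its true value.

Let $P$ be the monic quadratic orthogonal to $1$ and $x$ under $\tilde G$. Its roots $\zeta_1',\zeta_2'$ are smooth functions of $\tilde m$ and tend to $\zeta_1,\zeta_2$. The integral $\int P^2d\tilde G$ equals the fourth moment minus a smooth function of $\tilde m$, and it vanishes at the truth. Therefore

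$$
y_4=c_4\epsilon\sum_ia_iP(x_i)^2+O(\ell\delta). \tag{25}
$$

Divide the atoms into two groups according to the nearer root. By (25) and the convergence of the mean, the masses of the groups tend to $A_1$ and $A_2$. By permutation symmetry, at the cost of a factor $k(k-1)$, we may assume that atoms 1 and 2 are the heaviest in groups 1 and 2. Then $a_l\ge c$ and $x_l\to\zeta_l$ for $l=1,2$.

Fix $(a_i,x_i)_{i\ge3}$. The map $(a_1,x_1,x_2)\mapsto\tilde m$ is injective, because a two-point measure of given mass is determined by three moments. Its absolute Jacobian is $a_1a_2(x_1-x_2)^4$, which is bounded above and below. We can thus use $y_1,y_2,y_3$ and $(a_i,x_i)_{i\ge3}$ as coordinates.

Let $1\le R\le\ell$. By (25), each remaining atom lies in $\{(a,x):aP(x)^2\le CR/\epsilon\}$. The area of this set is at most

$$
\int\min\Bigl(1,\frac{CR}{\epsilon P(x)^2}\Bigr)dx\le C\sqrt{R/\epsilon}.
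$$

This proves the first part of (24). The portion of the set farther than $L/\sqrt\epsilon$ from both roots has area at most $CR/(L\sqrt\epsilon)$. So, for fixed $R$ and with an error $O(1/L)$ in $U_n(R)$, we may assume that

$$
x_i=\zeta'_{l(i)}+\chi_i/\sqrt\epsilon,\qquad |\chi_i|\le L\qquad(i\ge3),
$$

where $l(i)$ is the group of atom $i$.

Now fix the groups, $y_1,y_2,y_3$, and $(a_i,\chi_i)_{i\ge3}$. The limit of $a_l$ must be $A_l-\sum_{i\ge3,\,l(i)=l}a_i$. Apart from a null set, the point can contribute for large $n$ only if this limit strictly exceeds the other weights in group $l$, for $l=1,2$.

For such a point, the inverse function theorem gives a solution $(a_1,x_1,x_2)$. It satisfies $x_l=\zeta_l'+\chi_l/\sqrt\epsilon$ with $\chi_l$ bounded, because $x_l=\zeta_l'$ when all $\chi_i$, $i\ge3$, vanish. The orthogonality of $P$ gives $\sum_{l(i)=l}a_i\chi_i\to0$ in each group. By (25), $y_4$ converges to

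$$
Q_a(\chi)=c_4(\zeta_1-\zeta_2)^2\sum_{i=1}^ka_i\chi_i^2 .
$$

After $\chi_1,\chi_2$ are eliminated by the two limiting linear relations, this is a positive definite quadratic form in $(\chi_i)_{i\ge3}$.

The rescaled atoms lie in a fixed interval. Lemma 1(1), applied on that interval, gives $|y_j|\le C^jc_j\delta^{j-4}$ for $j\ge5$. Hence $|y|^2\to y_1^2+y_2^2+y_3^2+Q_a(\chi)^2$.

Apply bounded convergence, and then let $L\to\infty$. The limit of $U_n(R)$ is a constant times a sum, over the groupings, of

$$
\int\frac{da_3\cdots da_k}{a_1a_2}\;\mathrm{Leb}\bigl\{(y_1,y_2,y_3,\chi):y_1^2+y_2^2+y_3^2+Q_a(\chi)^2\le R^2\bigr\}.
$$

This is positive, and it is finite by the first part of (24). It is homogeneous in $R$ of degree $3+(k-2)/2=(k+4)/2$. (Q.E.D.)

### 5.7 Proof of Theorem 2

Here $\beta=1/\log n$, so $b=1$.

If $\alpha\ge1/4$, then $h\to0$, and Lemma 3 gives (1). If $\alpha<1/8$, then (6) and Lemma 5 give (4).

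Let $1/8<\alpha<1/4$. The first alternative in (14) holds, so Lemma 4 applies and excludes $k=1$. The two scales in (15) are

$$
h^{-2}=c_2^{-2}\,n^{4\alpha-1}\ell,\qquad \sqrt\beta\sigma=\max\bigl(n^{-\alpha}\ell^{-1/2},\;n^{1/2-4\alpha}\ell^{-1}\bigr).
$$

If $\alpha\ge1/5$, the first dominates. The unique minimum of $(k-2)(k-6)$ is at $k=4$, which proves (2).

If $\alpha<1/5$, the second dominates. Then $\langle E\rangle_k$ decreases in $k\ge2$ when $Z_4>0$, and increases when $Z_4<0$. Each sign has limiting probability $1/2$ by Lemma 1, which proves (3). (Q.E.D.)

### 5.8 Proofs of Corollaries 1 and 2

For Corollary 1, apply Lemma 4 with $b=1$. By (3) and (15),

$$
\mathcal W_k(\beta)-\mathcal W_2(\beta)=O\bigl((h^{-2}+\sigma)/\beta\bigr)=O(n^{-c}).
$$

The last assertion of Lemma 4 gives $\mathcal W_k(\beta_i)=nS_n+(\lambda'+o(1))/\beta_i$, where $\lambda'=1$ if $\alpha>1/6$ and $\lambda'=3/2$ if $\alpha<1/6$. The estimator therefore tends to $\lambda'$.

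For Corollary 2, apply Lemma 3 with $h_0=c_2\sqrt{C_1}$. Expanding $x^{(k-3)/2}$ about $x=h_0$ gives, as $h_0\to\infty$,

$$
\Phi_k(h_0)=\frac12+\frac{(k-3)(k-5)}{8h_0^2}+O(h_0^{-3})\qquad(k\ge2),
$$

whereas $\Phi_1(h_0)=h_0^2/2$. For large $C_1$, the unique minimum is at $k=4$. The claims follow from (3) and Theorem 1. (Q.E.D.)

### 5.9 Proof of Theorem 3

Pass to a subsequence along which $\log(n\beta_n)/\log n\to b\in[0,1]$. The preceding lemmas hold along subsequences. The possible exception is $\alpha=b/4$.

If $b<4\alpha$, then $\beta_n\to0$ and $h\to0$. By Lemma 3, $\hat k(\beta_n)=1$ with probability tending to one.

Let $b>4\alpha$. Since $\alpha>5/34$, we have $\alpha>1/8$ and $2-8\alpha<28\alpha/5$. Hence (14) holds whatever $b$ is, and

$$
\langle E\rangle_3-\langle E\rangle_2=-\frac3{8h^2}-\sqrt{\beta_n}\,Z_4\Sigma_n+o\bigl(h^{-2}+\sqrt{\beta_n}\sigma\bigr).
$$

When $Z_4>0$, both main terms are negative, so $\hat k(\beta_n)\ne2$. This has limiting probability $1/2$. (Q.E.D.)

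### 5.10 Proof of Theorem 4

We begin with the upper bounds. At $\beta=1$, Lemma 1 gives $E\ge-C$ on $W_k$. It also gives $E\le C$ within distance $n^{-1/2}$ of a true parameter, because $\rho$ is Lipschitz in $w$. Hence

$$
nL_n(\hat w)=nS_n+O(1),\qquad \mathcal F_k=nS_n+O(\ell). \tag{26}
$$

This proves the bound for BIC. The function

$$
I(\beta)=-\log\int e^{-n\beta(L_n(w)-L_n(\hat w))}\varphi(w)dw
$$

is increasing and concave, with $I(0)=0$. Therefore $0\le I'(\beta)\le I(\beta)/\beta\le I(1)/\beta$. At $\beta=1/\ell$, this reads

$$
0\le\mathrm{WBIC}-nL_n(\hat w)\le\{\mathcal F-nL_n(\hat w)\}\log n .
$$

This inequality holds in any model whose likelihood attains its maximum. With (26), it proves the bound for WBIC.

For the example, let $G_0$ have weight $a$ at $B/2$ and weight $1-a$ at $-aB/\{2(1-a)\}$, where

$$
a=\frac{C_\kappa\,\ell}{\sqrt n},\qquad \frac{C_\kappa^2}2\sum_{j\ge3}c_j^2(B/2)^{2j}=\kappa .
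$$

Take $\beta=1/\ell$. Then $\delta^2=n^{-1/2+o(1)}$ and

$$
\frac N2\sum_{j\ge3}c_j^2\,m_j(G_0)^2=(\kappa+o(1))\,\ell. \tag{27}
$$

On $\{|y|\le\ell\}$, (4) gives $E=|y|^2/2+o(\ell)$. On the same set, $|\theta|$ and $m_2$ are at most $n^{-1/2+o(1)}$. By (7), its volume is at most $n^{-(k+1)/4+o(1)}$.

Consider the set where $|\theta|\le N^{-1/2}$, $\delta^2\le v\le\delta^2+N^{-1/2}$, and $\xi_*\le C$, with $C$ large. Its volume is $n^{-(k+1)/4+o(1)}$. On it, $y_1$ and $y_2$ are bounded and $N\sum_{j\ge3}c_j^2m_j^2\to0$. By (27), $E=(\kappa+o(1))\ell$ there. Thus

$$
\int_{W_k}e^{-E}d\mathrm{vol}\ge n^{-(k+1)/4-\kappa-o(1)},
$$

and we may restrict attention to $\{|y|\le\ell\}$.

Fix $0<\eta<\kappa$. By the two volume bounds, the set $\{E\ge(\kappa+\eta)\ell\}$ has tempered posterior probability at most $n^{-\eta+o(1)}$.

On $\{E\le(\kappa-\eta)\ell\}$, (27) and the triangle inequality force $N\sum_{j\ge3}c_j^2m_j^2\ge1$. Since $|m_j|\le B^{j-3}m_2\max_i|\mu_i|$, we must have $\max_i|\mu_i|\ge n^{-o(1)}$, and so $\xi_*\ge n^{1/4-o(1)}$. Each $\xi_i$ is Cauchy, so this condition reduces the volume bound by a factor $n^{-1/4+o(1)}$. As $e^{-E}\le C$, the set has tempered posterior probability at most $n^{\kappa-1/4+o(1)}$.

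Both probabilities are polynomially small, while $|E|\le C\ell^2$. Hence $\langle E\rangle_k=(\kappa+o(1))\ell$, and (3) and (26) complete the proof. (Q.E.D.)

## 6 Discussion

### 6.1 Why WBIC and the Free Energy Differ

The free energy measures the prior mass of the parameters that fit the data. WBIC measures how fast this mass changes when the required accuracy of fit changes. At a fixed true distribution, the mass follows one power law, up to logarithms, and the two measurements agree.

For merging components, several power laws follow one another. When $\delta^{-4}\ll n\ll\delta^{-8}$, a redundant component only has to lie within a distance of order $\delta$ of the others. This costs a factor $\delta$ in prior mass, which the free energy records. The factor does not depend on the temperature, so it cancels in the ratio defining WBIC.

Theorem 4 has a different cause. The ordinary posterior has already found a distant component of small weight. The tempered posterior has not, because at its temperature the improvement in fit does not yet pay for the loss of prior mass.

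### 6.2 Near Ties

In cases (2) and (3) of Theorem 2, the differences between the values $\mathrm{WBIC}_k$, $k\ge2$, tend to zero. A Monte Carlo calculation would therefore show a flat curve. A rule that prefers the smallest model in a near tie would recover $k=2$ there.

Such a rule has two limitations. Weights proportional to $e^{-\mathrm{WBIC}_k}$ still become uniform on $\{2,\dots,H\}$, while the exact posterior concentrates on $k=2$. Also, by Corollary 2, any tolerance of order $o(\log n)$ still leads to four components for some sequence of two-component true distributions.

### 6.3 Other Priors and Open Questions

The exponent 8 does not depend on the uniform prior for the locations. Suppose they are independent with a positive Lipschitz density on $[-B,B]$. After normalization, this multiplies the integrands by $1+O(|\theta|+\min(1,M))$, a factor bounded above and below. The proofs of Theorems 1 and 4 and of Lemmas 3 and 5 are unaffected.

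In Lemma 4, $\mathcal R$ gains the term $\min(1,M)$. We have $\Pi_k(\xi_*>x)\le C/x$. For $\tau\ge1$ this follows from (10), and for $\tau\le1$ it holds because the shape has a bounded density with respect to $\nu_k$. The new error in (23) is thus $O(\ell^3\delta)$. Both corollaries remain true, as does Theorem 2 for $\alpha\notin[1/6,1/5]$.

We have not proved that the exponent $34/5$ in Theorem 3 is attained, or that the constant $1/4$ in Theorem 4 is the largest possible. Theorem 3 does not cover temperatures chosen from the data or separately for each model. The boundary $\alpha=1/8$ and true distributions with more than two components also remain open.

## 7 Conclusion

For mixtures with two true components at distance $\delta$, minimizing WBIC needs $\delta^{-8+o(1)}$ samples, whereas the Bayes free energy needs $\delta^{-4+o(1)}$. Other nonrandom temperature schedules leave a polynomial gap. The worst-case error of WBIC has order $(\log n)^2$. Its agreement with the free energy therefore cannot be made uniform near a singularity, even for the purpose of selecting the same model.
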